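# One Transfer Suffices: An Exchange Approach to the Robustness of Unit Value Equalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget is often divided among groups of users with a response model that is only approximately right. For the Unit Value Equalization Tree (UVET), Betlei et al. (2026) prove that a log-space error $\delta$ in a power-law model changes the allocation and its value by $O(\delta)$. Their proof inverts the true marginal cost curves and compares the shadow prices of two optimization problems. We replace this argument by **one transfer of spend between two groups**. The proof uses only one-variable calculus and gives explicit constants that do not depend on the number of groups or on the treatment range. It also **removes two hypotheses**: the optimum may lie on the boundary, and the true marginal costs need not be monotone. A short additional argument improves the value loss to $O(\delta^2)$, and an example shows that this order is exact.

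## 1 Introduction

Take an advertiser who divides a budget among cohorts using fitted response curves, and an oracle who divides the same budget using the true ones. If the oracle gives more to one cohort, it must give less to another. The fitted curves have diminishing returns, so a large disagreement would leave the oracle paying much more for its last unit of value in the first cohort than in the second. When the fit is good, the true curves say the same, and the oracle would gain by moving some spend back. The disagreement must therefore be small.

This observation proves the robustness theorem of Betlei et al. (2026, Theorem 1, Appendix C.5). Their proof, the only earlier one we know, works with *prices*. It obtains the oracle's shadow price from the KKT conditions, writes both allocations as functions of a price, and invokes stability of inverse functions. It then compares the two prices through aggregate cost maps and converts the result back to treatments. We work with *exchanges*, a classical tool in resource allocation (Danskin, 1967; Groenevelt, 1991; Hochbaum, 1994), and the oracle's price never appears.

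**Contributions**

- **A shorter proof (Section 3.1).** One exchange inequality replaces Steps 4–6, the core of the original seven-step proof, together with the two hypotheses that those steps use. The elementary estimates before and after it are due to Betlei et al., and we prove them again with explicit constants.
- **Sharper guarantees (Sections 3.2 and 4).** The same proof covers clipped treatments, and the value loss is of second order. The proof of the theorem does not rely on these additions.

Appendix A discusses related work, and Appendix B proves the additions.

## 2 Problem formulation

Fix a finite set $\mathcal B$ of buckets, a budget $C$, and a treatment range $A=[\alpha_{\min},\alpha_{\max}]$ with $0<\alpha_{\min}<\alpha_{\max}$.

**Nominal model** Bucket $b$ has value and cost curves

$$v_b(\alpha)=v_b(1)\,\alpha^{\gamma_b},\qquad c_b(\alpha)=c_b(1)\,\alpha^{\eta_b},\qquad 0<\gamma_b<\eta_b,$$

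with $v_b(1),c_b(1)>0$. Put $\kappa_b=\eta_b-\gamma_b$. The marginal cost per unit value (mCUV) is

$$m_b(\alpha)=\frac{c_b'(\alpha)}{v_b'(\alpha)}=\frac{\eta_b\,c_b(\alpha)}{\gamma_b\,v_b(\alpha)}=m_b(1)\,\alpha^{\kappa_b}.\tag{1}$$

**Misspecification model** The true curves $\tilde v_b,\tilde c_b:A\to(0,\infty)$ are differentiable. Their slopes in log–log coordinates are $\tilde\gamma_b=\alpha\tilde v_b'/\tilde v_b$ and $\tilde\eta_b=\alpha\tilde c_b'/\tilde c_b$. For every $b$ and everywhere on $A$, we assume

$$\Big|\log\frac{\tilde v_b}{v_b}\Big|\le\delta,\qquad \Big|\log\frac{\tilde c_b}{c_b}\Big|\le\delta,\qquad |\tilde\gamma_b-\gamma_b|\le\delta,\qquad |\tilde\eta_b-\eta_b|\le\delta.\tag{2}$$

These are conditions (18)–(19) of Betlei et al. The true mCUV is $\tilde m_b=\tilde c_b'/\tilde v_b'$.

**Policies** An allocation $\alpha\in A^{\mathcal B}$ is *feasible* if $\sum_b\tilde c_b(\alpha_b)=C$. Its true value is $V(\alpha)=\sum_b\tilde v_b(\alpha_b)$. Following Betlei et al., we compare two feasible allocations. The *oracle allocation* $\alpha^\star$ is any maximizer of $V$ on the feasible set. The *power-law allocation* $\alpha^0$ (their $\alpha^{*,0}$) satisfies

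$$m_b(\alpha_b^0)=\mu\qquad\text{for all }b\in\mathcal B,\tag{3}$$

where $\mu>0$ is chosen to make it feasible. Here, as in the original proof, this definition presupposes that each $\alpha_b^0$ lies in $A$. Proposition 1 covers the case where (3) has no feasible solution.

## 3 The exchange approach

### 3.1 Robustness from one transfer

Write $\gamma_{\min}=\min_b\gamma_b$ and $\kappa_{\min}=\min_b\kappa_b$, and set

$$\varepsilon=\Big(2+\frac{4}{\gamma_{\min}}\Big)\delta,\qquad \rho=\max_b\frac{\gamma_b}{\kappa_b}.$$

**Theorem 1** (Robustness with explicit constants)**.** *Assume (2) with $\delta\le\gamma_{\min}/2$. Then*

$$\big|\log\alpha_b^0-\log\alpha_b^\star\big|\le\frac{2\varepsilon}{\kappa_b}\le\frac{2\varepsilon}{\kappa_{\min}}\qquad\text{for all }b\in\mathcal B,\tag{4}$$

$$0\le V(\alpha^\star)-V(\alpha^0)\le 3\rho\varepsilon\,V(\alpha^\star).\tag{5}$$

These are conclusions (20) and (21) of the original theorem, with $K_\alpha=4+8/\gamma_{\min}$ and $K_V=\tfrac32\rho K_\alpha$. That theorem also assumes that $\alpha^\star$ is interior and that every $\tilde m_b$ is strictly increasing. We assume neither.

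*Proof.* **Step 1 (marginal costs are close).** By (2), the ratios $\tilde\gamma_b/\gamma_b$ and $\tilde\eta_b/\eta_b$ are within $\delta/\gamma_{\min}\le\frac12$ of $1$. In particular, $\tilde v_b'>0$ and $\tilde c_b'>0$. Since $|\log(1+t)|\le2|t|$ for $|t|\le\frac12$,

$$\Big|\log\frac{\tilde m_b}{m_b}\Big|=\Big|\log\frac{\tilde c_b}{c_b}-\log\frac{\tilde v_b}{v_b}+\log\frac{\tilde\eta_b}{\eta_b}-\log\frac{\tilde\gamma_b}{\gamma_b}\Big|\le2\delta+\frac{4\delta}{\gamma_{\min}}=\varepsilon.\tag{6}$$

**Step 2 (move spend back).** Let $d_b=\log(\alpha_b^\star/\alpha_b^0)$. Costs are strictly increasing and both allocations spend $C$, so every bucket with $d_b\ne0$ belongs to a pair $i,j$ with $d_i>0>d_j$.

Starting from $\alpha^\star$, move a small amount of spend from $i$ to $j$. Both treatments move toward their values in $\alpha^0$, so the allocation stays feasible. Value changes at the initial rate $1/\tilde m_j(\alpha_j^\star)-1/\tilde m_i(\alpha_i^\star)$ per unit moved, and by optimality this rate is at most zero. This gives the middle inequality in

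$$\mu\,e^{\kappa_id_i-\varepsilon}\;\le\;\tilde m_i(\alpha_i^\star)\;\le\;\tilde m_j(\alpha_j^\star)\;\le\;\mu\,e^{\kappa_jd_j+\varepsilon}.\tag{7}$$

The outer two follow from (6), since $m_b(\alpha_b^\star)=\mu e^{\kappa_bd_b}$ by (1) and (3). Hence $\kappa_i|d_i|+\kappa_j|d_j|\le2\varepsilon$, which proves (4).

**Step 3 (sum the values).** The log–log slope of $\tilde v_b$ lies in $(0,\frac32\gamma_b]$, so the mean value theorem and (4) give

$$\tilde v_b(\alpha_b^0)\ge e^{-\frac32\gamma_b|d_b|}\,\tilde v_b(\alpha_b^\star)\ge(1-3\rho\varepsilon)\,\tilde v_b(\alpha_b^\star).\tag{8}$$

Summing over $b$ gives the upper bound in (5). The lower bound holds because $\alpha^0$ is feasible. $\square$

### 3.2 Two refinements

**Clipped treatments** In practice the solution of (3) is clipped to the treatment range. Let $a_b(\mu)$ be the point of $A$ nearest to $(\mu/m_b(1))^{1/\kappa_b}$. Appendix B.1 checks that the proof above applies to this rule.

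**Proposition 1** (Clipping preserves the bounds)**.** *Assume (2) with $\delta\le\gamma_{\min}/2$, and suppose that a feasible allocation exists. Then $a(\mu)$ is feasible for some $\mu>0$, and (4)–(5) hold with $\alpha^0=a(\mu)$. If each $\log\alpha_b^\star$ is farther than $2\varepsilon/\kappa_b$ from both $\log\alpha_{\min}$ and $\log\alpha_{\max}$, then no coordinate is clipped and (3) holds.*

**Second-order loss** Step 3 ignores the buckets in which $\alpha^0$ earns more than the oracle. Appendix B.2 shows that they cancel the first-order loss in the others.

**Proposition 2** (Quadratic value loss)**.** *In the setting of Theorem 1 or Proposition 1,*

$$V(\alpha^\star)-V(\alpha^0)\le\min\{2\varepsilon,\;6\rho\varepsilon^2\}\;V(\alpha^\star).$$

## 4 A matching example

**Setup** Take two buckets, $A=[\frac12,2]$, $C=2$, and a fixed $\gamma\in(0,1)$. Let $\tilde c_b(\alpha)=c_b(\alpha)=\alpha$ and $v_b(\alpha)=\alpha^\gamma$, with true values $\tilde v_1=e^{\delta}v_1$ and $\tilde v_2=e^{-\delta}v_2$. Then (2) holds and $\alpha^0=(1,1)$. Put $\kappa=1-\gamma$ and $s=\delta/\kappa$.

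**Results** The true objective is strictly concave on the budget line. For small $\delta$ its stationary point $(e^s,e^{-s})/\cosh s$ lies in $A^2$ and is therefore $\alpha^\star$. Substitution gives

$$\big|\log\alpha_2^0-\log\alpha_2^\star\big|\ge\frac{\delta}{\kappa},\qquad 1-\frac{V(\alpha^0)}{V(\alpha^\star)}=1-\frac{\cosh\delta}{(\cosh s)^{\kappa}}=\frac{\gamma}{2\kappa}\,\delta^2+O(\delta^4).$$

So neither the order $\delta/\kappa$ in (4) nor the order $\delta^2$ in Proposition 2 can be improved.

## 5 Discussion

**What the exchange removes.** Table 1 aligns the two proofs. The original uses interiority to give all buckets a common true price, and monotonicity of $\tilde m_b$ to recover treatments from that price. In (7) the buckets are compared with each other and $\mu$ cancels, so neither task arises. The budget constraint supplies the pair $i,j$ through a sign argument alone. No estimate of total cost is needed, and $|\mathcal B|$ and $A$ never enter the constants.

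Table 1: Ingredients of the two proofs.

| Task | Betlei et al. (2026) | This paper |
|---|---|---|
| Compare true and nominal mCUV | Steps 1–3 | Same estimate, (6) |
| Use optimality | KKT conditions at an interior point (Step 4) | One transfer |
| Invert the true mCUV | Monotonicity and inverse-function stability (Step 5) | Not needed |
| Compare shadow prices | Two aggregate cost maps (Step 5) | Not needed |
| Bound the treatments | Conversion from prices (Step 6) | Read off from (7) |
| Bound the value | Step 7 | Same estimate, (8) |

**The exact model.** At $\delta=0$, (4) says that a feasible allocation with equal mCUVs is the unique optimum. The optimality of the UVET rule on $A$ (Betlei et al., 2026, Proposition 2) is thus a special case of the same proof.

## 6 Conclusion

Two different allocations of one budget must differ in opposite directions on some pair of buckets. Testing the oracle on such a pair proves the UVET robustness theorem under fewer hypotheses and with explicit constants.

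**Limitations** Like the original theorem, ours concerns a fixed partition and an allocation calibrated to spend $C$ under the true costs. It does not assess the greedy tree or the statistical error of the fitted elasticities. The constants grow as $\gamma_{\min}\to0$, and we have not optimized them.

## References

Akerlof, G. A. and Yellen, J. L. (1985). Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review*, 75(4):708–720.

Betlei, A., Vladimirova, M., Girou, V., and Rahier, T. (2026). UVET: A partitioning approach for continuous treatment assignment at scale. In *Advances in Neural Information Processing Systems*.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Danskin, J. M. (1967). *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer.

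Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417.

Geoffrion, A. M. (1977). Objective function approximations in mathematical programming. *Mathematical Programming*, 13:23–37.

Groenevelt, H. (1991). Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, 54(2):227–236.

Harks, T., Klimm, M., and Peis, B. (2016). Sensitivity analysis for convex separable optimization over integral polymatroids. *arXiv preprint arXiv:1611.05372*.

Hochbaum, D. S. (1994). Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, 19(2):390–409.

Patriksson, M. (2008). A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research*, 185(1):1–46.

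Schoot Uiterkamp, M. H. H., Gerards, M. E. T., and Hurink, J. L. (2020). On a reduction for a class of resource allocation problems. *arXiv preprint arXiv:2008.11829*.

Schweitzer, P. J. (1974). Optimization with an approximate Lagrangian. *Mathematical Programming*, 7:191–198.

## A Related Work

The model, the robustness statement, and the ideas behind (6) and (8) come from Betlei et al. (2026). Three older lines of work are also relevant.

**Exchange arguments** That no feasible transfer improves an optimum is the principle behind Gibbs' lemma (Danskin, 1967; see Patriksson, 2008, for its history). Its pairwise form, the middle inequality of (7), is standard (Groenevelt, 1991). Schoot Uiterkamp et al. (2020, Condition 1 and Theorem 1) use it to show that different separable convex objectives share an optimizer. Exchanges also underlie proximity and sensitivity results for convex allocation (Hochbaum, 1994; Harks et al., 2016). Our contribution is to apply this known tool to the UVET theorem, where only the nominal curves turn out to need diminishing returns.

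**Approximate objectives** Schweitzer (1974) and Geoffrion (1977) bound the error in value caused by replacing an objective with a simpler one. Schweitzer notes that the solution itself may change substantially. In our setting the slope conditions in (2), together with $\kappa_b>0$, prevent this.

**Second-order losses** It is well known that a first-order error in a decision near a smooth optimum has a second-order cost (Akerlof and Yellen, 1985; Bonnans and Shapiro, 2000). Proposition 2 is an explicit instance. Its proof measures gains and losses against one price, in the manner of Everett (1963).

## B Proofs of the refinements

### B.1 Clipped treatments

*Proof of Proposition 1.* **Step 1 (existence).** The map $\mu\mapsto\sum_b\tilde c_b(a_b(\mu))$ is continuous. It equals $\sum_b\tilde c_b(\alpha_{\min})$ for small $\mu$ and $\sum_b\tilde c_b(\alpha_{\max})$ for large $\mu$. Costs are increasing and a feasible allocation exists, so $C$ lies between these two numbers and is attained. An oracle allocation exists by compactness.

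**Step 2 (bounds).** Let $\alpha^0=a(\mu)$. If $d_b>0$, then $\alpha_b^0<\alpha_{\max}$, so clipping did not lower this coordinate. If $d_b<0$, then $\alpha_b^0>\alpha_{\min}$, so clipping did not raise it. Since $m_b$ is increasing,

$$m_b(\alpha_b^0)\ge\mu\ \text{ if }d_b>0,\qquad m_b(\alpha_b^0)\le\mu\ \text{ if }d_b<0.\tag{9}$$

As $m_b(\alpha_b^\star)=m_b(\alpha_b^0)e^{\kappa_bd_b}$, the outer inequalities of (7) still hold. They were the only use of (3), so (4), (5) and (8) follow. Under the distance condition, (4) places every $\alpha_b^0$ in the interior of $A$, so none is clipped. $\square$

### B.2 Second-order loss

*Proof of Proposition 2.* In passing from $\alpha^0$ to $\alpha^\star$, the buckets with $d_b>0$ gain a total value $G$, and those with $d_b<0$ lose a total value $L$. By feasibility, the spend $T$ added to the first group equals the spend removed from the second. Note that (9) holds in both settings of the proposition.

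If $d_b>0$, then (1), (6) and (9) give $\tilde m_b\ge\mu e^{-\varepsilon}$ on $[\alpha_b^0,\alpha_b^\star]$. Thus $\tilde c_b-\mu e^{-\varepsilon}\tilde v_b$ is nondecreasing there, and summing over these buckets gives $T\ge\mu e^{-\varepsilon}G$. If $d_b<0$, then $\tilde m_b\le\mu e^{\varepsilon}$ on $[\alpha_b^\star,\alpha_b^0]$, and the same reasoning gives $T\le\mu e^{\varepsilon}L$. Hence $L\ge e^{-2\varepsilon}G$, and

$$V(\alpha^\star)-V(\alpha^0)=G-L\le(1-e^{-2\varepsilon})\,G\le2\varepsilon G.$$

Finally, $G\le V(\alpha^\star)$ because values are positive, and $G\le3\rho\varepsilon\,V(\alpha^\star)$ by (8). $\square$
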